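\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\op}{\mathrm{op}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Worst-Case Risk of Low-Rank-plus-Sparse Drift Estimation for High-Dimensional L\'evy-Driven Ornstein--Uhlenbeck Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether adding a nuclear-penalized component to the Lasso can harm estimation of the total drift of a $d$-dimensional Ornstein--Uhlenbeck process observed over horizon $T$. It can remove the entire benefit of regularization. We construct a symmetric, well-conditioned drift with $O(d)$ nonzero entries on which the low-rank-plus-sparse estimator, with the usual ratio of penalties, has squared Frobenius error of order $d^2/T$ once $T\ge\exp(C\log^2d)$. This is the error of unpenalized least squares, whereas the Lasso rate is $d\log d/T$. At polynomial horizons, $d^{1+\varepsilon}$ entries force error $d^{2-\varepsilon}/T$. For rank $r$ and sparsity $s$, even penalties chosen with knowledge of the truth incur error at least $\min\{rs,d^2\}/T$, up to logarithms, at long horizons. The proof builds an exact primal--dual solution on a tree of sparsely connected Hadamard blocks.
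\end{abstract}

\section{Introduction}

The drift matrix of an Ornstein--Uhlenbeck (OU) process describes how its coordinates act on one another. If it has $s$ nonzero entries, the Lasso estimates it with squared Frobenius error of order $s\log d/T$. This is known for Brownian noise \citep{GM} and for discretely observed L\'evy noise \citep{DJ}.

To allow for common modes, \citet{P} writes $A_0=L_0+S_0$, with $L_0$ of rank $r$ and $S_0$ sparse, and proposes
\begin{equation}
(\widehat L,\widehat S)\in\arg\min_{L,S}\bigl\{\mathcal L_n(L+S)+\lambda_*\|L\|_*+\lambda_1\|S\|_1\bigr\},
\qquad \widehat A=\widehat L+\widehat S, \label{eq:est}
\end{equation}
where $\mathcal L_n$ is a filtered quadratic contrast and $\lambda_1/\lambda_*\asymp\sqrt{\log d/d}$. That paper bounds the stochastic error of $\widehat A$ by $(rd+s\log d)/T$ under a restricted non-cancellation assumption. Its simulations suggest that the assumption may be unnecessary: the total drift is estimated better than by the Lasso even when the components are not recovered, and even when $L_0=0$.

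We therefore ask whether the second penalty is harmless when only the sum $A_0$ is of interest. It is not. For all penalties with ratio of the prescribed order, there are drifts for which
\begin{align*}
\|A_0\|_0&\lesssim d, & \|\widehat A-A_0\|_F^2&\gtrsim d^2/T &&\text{for all }T\ge \exp(C\log^2d),\\
\|A_0\|_0&\le d^{1+\varepsilon}, & \|\widehat A-A_0\|_F^2&\ge d^{2-\varepsilon}/T &&\text{for all }T\ge d^{C/\varepsilon}.
\end{align*}
The first line is extremal on both sides. Every stable drift has at least $d$ nonzero entries, and $d^2/T$ is attained with no penalty. When a low-rank part is also present, no tuning restores the additive rate: a single drift forces error $\min\{rs,d^2\}/T$, up to logarithms, for all $(\lambda_*,\lambda_1)$ at once.

Existing guarantees for programs such as \eqref{eq:est} assume rank--sparsity incoherence \citep{CSPW,Zhou,HKZ} or constrain the entries of $L$ \citep{ANW}. The negative results known to us concern the decomposition. It can be non-identifiable \citep{CSPW,ANW}, the nonconvex problem can lack a solution \citep{TTV}, and the convex one can return a poor low-rank approximation, for instance to a Hadamard matrix \citep{SWZ}. None of these bounds the statistical error of the sum from below. For the Lasso, slow prediction rates are known on specially chosen designs \citep{CP,ZWJ}. Here the design is well conditioned and the penalty is prescribed, so only the signal can be chosen.

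The argument has three ingredients. First, the error is large if the penalty decreases steeply in some direction at $A_0$, or if it is too weak to absorb the noise. These two mechanisms are the large signal bias and the noise barrier of \citet{B}; we use a version with explicit signal strength. Second, a Hadamard matrix of order $4^m$ has the sign pattern of a matrix of rank $3^m$. This tensor-power observation is known from the study of sign rank; see \citet{F} for that subject. Third, we use this gap to build a block whose optimal decomposition has larger rank than its input, and we connect such blocks in a tree. The dense blocks cancel in $L+S$, and only the sparse connections remain. This construction is the main new step.

\section{Model, observation scheme, and estimator}

Matrix norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|_0$ counts nonzero entries, and $J_p$ is the $p\times p$ matrix of ones. Let $\mathcal A_d$ be the set of symmetric $d\times d$ matrices with spectrum in $[1/2,3/2]$. For $A_0\in\mathcal A_d$, consider the stationary solution of
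\[dX_t=-A_0X_t\,dt+dZ_t,\]
where $Z$ is a L\'evy martingale with L\'evy measure $\nu$. We observe it at times $k\Delta$, $0\le k\le n$, write $X_k$ for the $k$th observation, and put $T=n\Delta$. The innovations $\xi_k=X_k-e^{-\Delta A_0}X_{k-1}$ are i.i.d.\ and independent of the past.

Let $I_k$ be the indicator of $\{\|X_{k-1}\|\le b,\ \|X_k-X_{k-1}\|\le\eta\}$. Up to an additive constant, the contrast of \citet{DJ} and \citet{P} is
\[\mathcal L_n(A)=\frac1{2T\Delta}\sum_{k=1}^nI_k\|X_k-X_{k-1}+\Delta AX_{k-1}\|^2 .\]
Its gradient satisfies
\begin{equation}
\nabla\mathcal L_n(A_0+H)=G_n+H\widehat C_n,\qquad G_n:=\nabla\mathcal L_n(A_0),\qquad
\widehat C_n:=\frac1n\sum_{k=1}^nI_kX_{k-1}X_{k-1}^\top. \label{eq:grad}
\end{equation}

\begin{assumption}[Noise and filter]\label{ass}
For a constant $c_0\ge1$, the following hold.
\begin{enumerate}
\item $c_0^{-1}I\preceq\Cov(Z_1)\preceq c_0I$, and $\int\langle u,z\rangle^4\nu(dz)\le c_0$ for every unit vector $u$.
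\item $\Delta\le T^{-1/2}$, and $b=b_0\sqrt d$ for a constant $b_0$ that is large enough in terms of $c_0$.
\item $3b\Delta\le\eta\le\infty$, and $\mathbb P(\|\xi_1\|>\eta/2)\le c_0d\Delta/T$.
\end{enumerate}
\end{assumption}

Part 1 covers Brownian noise and the Brownian-plus-compound-Poisson noise simulated by \citet{P}. The probability bound in part 3 is that paper's tail-filter condition.

Constants $c,C>0$ may change from line to line. They are absolute in Section~\ref{sec:geo}. Afterwards they may depend on $c_0$, $b_0$, and the constant $\Lambda$ of Theorem~\ref{thm:sparse}.

\section{Geometry of the combined penalty}\label{sec:geo}

\subsection{Certificates and slopes}

For $\rho>0$, let $\mathcal K_\rho=\{W:\|W\|_\op\le1,\ \|W\|_\infty\le\rho\}$. Convex duality gives
\[\Phi_\rho(A):=\min_{L+S=A}\{\|L\|_*+\rho\|S\|_1\}=\max_{W\in\mathcal K_\rho}\langle W,A\rangle .\]
The estimator $\widehat A$ minimizes $\mathcal L_n+\lambda_*\Phi_\rho$ with $\rho=\lambda_1/\lambda_*$. The two formulas show that $\Phi_\rho$ is additive over block-diagonal sums.

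We say that $W\in\mathcal K_\rho$ \emph{certifies} $(L,S)$ if $\langle W,L\rangle=\|L\|_*$ and $\langle W,S\rangle=\rho\|S\|_1$. In that case $\Phi_\rho(L+S)=\langle W,L+S\rangle$.

\begin{definition}
Let $\|Q\|_F=1$. At ratio $\rho$, a matrix $A$ has \emph{slope $\gamma$ along $Q$ over distance $\sigma$} if
\[\Phi_\rho(A-\sigma Q)\le\Phi_\rho(A)-\sigma\gamma .\]
\end{definition}

By convexity, the property persists when $\sigma$ is decreased. The next lemma transfers slopes to stable drifts. For a square matrix $B$ of order at most $d/4$, let $\mathcal D(B)$ be
\[\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}\otimes\frac{J_2}2,\]
padded with zeros to order $d$.

\begin{lemma}\label{lem:embed}
For $\rho\le1/2$, we have $\Phi_\rho(I+\mathcal D(B))=\rho d+2\Phi_{2\rho}(B)$. Hence a slope of $B$ along $Q$ at ratio $2\rho$ is also a slope of $I+\mathcal D(B)$ along $\mathcal D(Q)/\sqrt2$ at ratio $\rho$, over the same distance.
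\end{lemma}

\begin{proof}
The upper bound follows from $\|\mathcal D(L)\|_*=2\|L\|_*$ and $\|\mathcal D(S)\|_1=4\|S\|_1$. For $W\in\mathcal K_{2\rho}$, put
\[W'=\mathcal D(W)+\rho\bigl[\{I\otimes(2I_2-J_2)\}\oplus I\bigr],\]
where the last identity acts on the padding. The two summands have disjoint supports and act on orthogonal subspaces, so $W'\in\mathcal K_\rho$. Moreover $\langle W',I+\mathcal D(B)\rangle=\rho d+2\langle W,B\rangle$, which gives the lower bound. For the last claim, apply the identity to $B$ and to $B-\sigma Q/\sqrt2$.
\end{proof}

\subsection{A Hadamard block}

For $N=4^j$, let $F_N=(I_4-J_4/2)^{\otimes j}$. This matrix is symmetric and orthogonal, with entries $\pm N^{-1/2}$. Fix a branching number $q=4^k$, $k\ge1$, and set
\[m=11k,\qquad g=4^m=q^{11}.\]
Index $\R^g$ by the group $(\mathbb F_2^2)^m$, and let $|u|$ be the number of the $m$ coordinates of $u$ that are nonzero. If the $(x,y)$ entry of a matrix $M$ depends only on $u=x-y$, we denote it by $M(u)$. All such matrices are diagonal in the orthonormal basis of characters, whose entries are $\pm g^{-1/2}$.

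Fix $u_*$ with $|u_*|=m$. We use $F_g$, the projector $E=(I_4-J_4/4)^{\otimes m}$, and a signed shift $\Pi$:
\[F_g(u)=\frac{(-1)^{|u|}}{\sqrt g},\qquad
E(u)=\frac{(-1)^{|u|}3^{m-|u|}}g,\qquad
\Pi(u)=-(-1)^m\mathbf 1_{\{u=u_*\}}.\]
Then $F_gE=E$, $\Pi^2=I$, $\tr E=3^m$, and $\tr(\Pi E)=-1$. Thus $E_\pm=(I\pm\Pi)E/2$ are projectors of ranks
\[N_\pm=(3^m\mp1)/2 .\]
We call the characters in the range of $E_\pm$ the \emph{inputs} of type $\pm$.

Since $\tr\Pi=0$ and $\tr F_g=\sqrt g=-\tr(F_g\Pi)$, exactly $g/4$ characters are fixed by both $F_g$ and $\Pi$. As $(4/3)^{11}>20$, we have $g/4\ge(q+1)3^m$. We can therefore choose $q3^m$ of these characters that are not inputs. Call them \emph{outputs}, and label them $o(i,\varphi)$, where $1\le i\le q$ and $\varphi$ is an input. The type of $o(i,\varphi)$ is that of $\varphi$.

\begin{lemma}\label{lem:block}
Let $P$ be a nonnegative combination of the matrices $oo^\top$, where $o$ ranges over the outputs. Let
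\begin{equation}
y^-\ge2\tr P,\qquad y^+=\frac{N_-y^-+\tr P}{N_+},\qquad Y=y^+E_++y^-E_--P. \label{eq:block}
\end{equation}
Then $y^-\le y^+\le2y^-$, $Y(u_*)=0$, and
\[(-1)^{|u|}Y(u)\ge\frac2{3g}(y^--2\tr P)\ge0\qquad(u\ne u_*).\]
\end{lemma}

\begin{proof}
The bounds on $y^+$ follow from $N_-=N_++1$ and $N_+\ge2$. The entry $Y(u_*)$ is a multiple of $\tr(\Pi Y)=N_+y^+-N_-y^--\tr P=0$.

Write $Y=\bar yE+y'\Pi E-P$, with $\bar y=(y^++y^-)/2$ and $y'=(y^+-y^-)/2$. The same trace identity reads $3^my'=\bar y+\tr P$. For $u\ne u_*$ we have $|(\Pi E)(u)|\le3^{m-1}/g$ and $|P(u)|\le\tr P/g$. Hence
\[g(-1)^{|u|}Y(u)\ge\bar y-\tfrac13(\bar y+\tr P)-\tr P\ge\tfrac23(y^--2\tr P).\qedhere\]
\end{proof}

\subsection{A sparse matrix with a dense optimal decomposition}

\begin{proposition}\label{prop:tree}
Let $0<\rho_0\le q^{-12}$, $R\ge2$, and $h=\lceil\log_qR\rceil$. There are square matrices $B$ and $Q$, of order at most $q^C(R+\sqrt R/\rho_0)$, with
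\[\|B\|_\op=\tfrac12,\qquad\|Q\|_F=1,\qquad\|B\|_0\le q^C(R+h\rho_0^{-2}),\]
such that $B$ has slope $\sqrt R$ along $Q$ over distance $\rho_0^{Ch}$ at every ratio $\rho\in[\rho_0,(1+q^{-7})\rho_0]$.
\end{proposition}

\begin{proof}
\emph{Step 1: coordinates.}
Let $\ell$ be the largest integer in $[0,h]$ with $q^{\ell/2}g\rho_0\le1/4$. Let $p$ be the least integer with $pq^{\ell/2}\sqrt g\,\rho_0\ge1-g^{-1/2}$. Increasing $p$ by one adds at most $g^{-1/2}/4$ to the left side, and $q^{-7}\le g^{-1/2}/4$. Thus, for every $\rho$ in the stated interval,
\begin{equation}
\theta:=pq^{\ell/2}\sqrt g\,\rho\in\bigl[1-g^{-1/2},\,1-\tfrac12g^{-1/2}\bigr]. \label{eq:theta}
\end{equation}

We first work in $\mathcal H=\bigoplus_{j=0}^h\R^{q^j}\otimes\R^g$. It has an orthonormal basis $(v,\varphi)$, where $v\in\{1,\dots,q\}^j$ is a node at level $j$ of the $q$-ary tree and $\varphi$ is a character. Set
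\[p_j=pq^{(\ell-j)_+/2},\qquad O_j=F_q^{\otimes\min(j,\ell)}\otimes I_q^{\otimes(j-\ell)_+},\]
and let $\iota_j\in\R^{p_j}$ be the unit vector with equal positive entries. Define isometries and a lifting map by
\[U=\bigoplus_j(O_j)^{j}\otimes I_g\otimes\iota_j,\qquad
V=\bigoplus_j(O_j)^{j+1}\otimes I_g\otimes\iota_j,\qquad M^\uparrow=UMV^\top .\]
Lifting preserves nonzero singular values and inner products. Since $O_j^2=I$, and $O_{j+1}$ is $O_j\otimes F_q$ or $O_j\otimes I_q$, it also has the following two properties.
\begin{enumerate}
\item[(a)] A level-$j$ diagonal block $I_{q^j}\otimes M$ becomes $O_j\otimes M\otimes J_{p_j}/p_j$. Its entries are zero or $\pm M(u)/(pq^{\ell/2})$, and the zero positions and prefactor signs do not depend on $M$.
\item[(b)] A block between levels $j$ and $j+1$ of the form $I_{q^j}\otimes M'$, with $M'$ of size $g\times qg$ or $qg\times g$, keeps the factor $I_{q^j}$. Indeed, the powers of $O_j$ on its two sides have the same parity. Its lift has at most $q^{j+1}g^2p_j^2$ nonzero entries.
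\end{enumerate}

\emph{Step 2: parameters.}
Put $\kappa_0=\rho_0/18$ and $\mu=\kappa_0^2/(4g)$. For $\kappa\in[\kappa_0,6\kappa_0]$, define
\[\tau=1-\frac{2\theta\kappa^2}{1-\kappa^2},\qquad w_+=\tau,\qquad w_-=2\theta-\tau,\]
\[\omega_+=\sqrt{1-\tau^2},\qquad\omega_-=\kappa(1+w_-).\]
We have $\kappa\le\rho_0/3\le1/(12g)$ and $1-\tau\le3\kappa^2$. Together with \eqref{eq:theta}, this gives
\begin{equation}
0\le\tau-\theta\le g^{-1/2},\qquad\omega_+\ge2\theta\kappa\ge1.9\kappa,\qquad0\le\omega_\pm\le3\kappa\le\rho. \label{eq:par}
\end{equation}

Set $P_h=0$. For $j=h-1,\dots,0$, define successively
\[y_{j+1}^-=\mu^j\kappa,\qquad y_{j+1}^+=\frac{N_-y_{j+1}^-+\tr P_{j+1}}{N_+},\qquad
z_j^-=\frac{\mu^j}\kappa,\qquad z_j^+=y_{j+1}^++\frac{8\mu^j\tau}{\omega_+},\]
and let $P_j$ have eigenvalue $z_j^\pm$ on the outputs of type $\pm$ and zero on the other characters.

We claim that $y_j^-\ge2\tr P_j$ for $1\le j\le h$. This is clear for $j=h$. If it holds at $j+1$, then Lemma~\ref{lem:block} and \eqref{eq:par} give
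\begin{equation}
y_{j+1}^+\le2\mu^j\kappa,\qquad z_j^+\le5\mu^j/\kappa. \label{eq:yz}
\end{equation}
There are at most $g/4$ outputs. For $j\ge1$ we obtain $2\tr P_j\le5g\mu^j/(2\kappa)\le\mu^{j-1}\kappa$, which proves the claim. In particular, \eqref{eq:yz} holds for all $0\le j<h$.

The number $\tr P_0$ is continuous in $\kappa$ and lies between $qN_-/\kappa$ and $6qN_-/\kappa$. By the intermediate value theorem, we can choose $\kappa=\kappa(\rho)\in[\kappa_0,6\kappa_0]$ so that
\[\tr P_0=\vartheta:=qN_-/\kappa_0 .\]
Set $y_0^-=2\vartheta$, and define $y_0^+$ by \eqref{eq:block}. These two numbers do not depend on $\rho$. Lemma~\ref{lem:block} now applies to
\[Y_j=y_j^+E_++y_j^-E_--P_j,\qquad0\le j\le h .\]

\emph{Step 3: the decomposition.}
For a node $v$ at level $j<h$, a child $vi$, and an input $\varphi$, call the ordered pair of basis vectors
\[\bigl((v,o(i,\varphi)),\ (vi,\varphi)\bigr)\]
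a \emph{link}, of the same type as $\varphi$. Distinct links are disjoint. Put $a_j^-=\mu^j$ and $a_j^+=4\mu^j$. Let $L$ be the direct sum, over all links, of the matrices
\[L_j^\pm=\begin{pmatrix}z_j^\pm&a_j^\pm\\-a_j^\pm&-y_{j+1}^\pm\end{pmatrix},\]
extended by zero. Let $S=\bigoplus_jI_{q^j}\otimes Y_j$.

In $B_0:=L+S$, all diagonal entries on links cancel. What remains is the root block $y_0^+E_++y_0^-E_-$ and the link entries $\pm a_j^\pm$. In particular, $B_0$ does not depend on $\rho$.

\emph{Step 4: the certificate.}
Let $\Omega=\theta F_g+(\tau-\theta)\Pi$. Its eigenvalue is $\tau$ on outputs and $w_\pm$ on inputs of type $\pm$, and $\|\Omega\|_\op\le\tau$. Let $W$ have diagonal block $\Omega$ at every node, and add off-diagonal entries on links so that its restriction to a link is
\[W^\pm=\begin{pmatrix}\tau&\omega_\pm\\-\omega_\pm&w_\pm\end{pmatrix}.\]
Thus $W$ is a direct sum of these $2\times2$ matrices and of scalars of modulus at most one.

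The matrix $W^+$ is a rotation. The product $L_j^+(W^+)^\top$ is symmetric, because $\omega_+(z_j^+-y_{j+1}^+)=2a_j^+\tau$. Its first diagonal entry is positive. By \eqref{eq:yz}, its determinant is $(a_j^+)^2-z_j^+y_{j+1}^+\ge6\mu^{2j}$. It is therefore positive definite, and $\langle W^+,L_j^+\rangle=\|L_j^+\|_*$.

For type $-$, change the sign of the second row of both $W^-$ and $L_j^-$. They become
\[\begin{pmatrix}\tau&\omega_-\\\omega_-&-w_-\end{pmatrix}
\qquad\text{and}\qquad z_j^-\begin{pmatrix}1\\\kappa\end{pmatrix}\begin{pmatrix}1&\kappa\end{pmatrix}.\]
The definition of $\tau$ is equivalent to $\tau+\kappa^2(1+w_-)=1$, so the first matrix fixes $(1,\kappa)^\top$. Its other eigenvalue is $2(\tau-\theta)-1\in[-1,1]$. Hence $\|W^-\|_\op=1$ and $\langle W^-,L_j^-\rangle=\|L_j^-\|_*$. Summing over links and lifting gives
\[\|W^\uparrow\|_\op\le1,\qquad\langle W^\uparrow,L^\uparrow\rangle=\|L^\uparrow\|_* .\]

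It remains to check the entries. For $u\ne u_*$ we have $\Omega(u)=(-1)^{|u|}\theta/\sqrt g$. By \eqref{eq:par}, also $|\Omega(u_*)|\le\theta/\sqrt g$. By (a) and \eqref{eq:theta}, the diagonal blocks of $W^\uparrow$ have entries of modulus at most $\rho$. By Lemma~\ref{lem:block}, they equal $\rho\operatorname{sign}(S^\uparrow)$ on the support of $S^\uparrow$. Each block between consecutive levels has operator norm at most $\max(\omega_+,\omega_-)\le\rho$, which also bounds its entries. Thus $W^\uparrow\in\mathcal K_\rho$ certifies $(L^\uparrow,S^\uparrow)$.

\emph{Step 5: the slope.}
Let $M(u)=(-1)^{|u|}\mathbf 1_{\{u\ne u_*\}}$. Place $I_{q^h}\otimes M$ at level $h$, lift it, and divide by its Frobenius norm $\{q^hg(g-1)\}^{1/2}\ge g$. Call the result $Q$.

Take $\sigma=\mu^h\le2y_h^-/3$. Since $P_h=0$, Lemma~\ref{lem:block} shows that subtracting $\sigma Q$ reverses no sign of $S^\uparrow$. So $W^\uparrow$ also certifies $(L^\uparrow,S^\uparrow-\sigma Q)$, and
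\[\Phi_\rho(B_0^\uparrow)-\Phi_\rho(B_0^\uparrow-\sigma Q)=\sigma\langle W^\uparrow,Q\rangle
=\sigma\theta\sqrt{q^h(g-1)}\ge\sigma\sqrt R .\]
Set $B=B_0^\uparrow/(2\|B_0\|_\op)$. This rescales the distance and leaves the slope unchanged. Since $g\le1/\rho_0$, we have $\mu\ge\rho_0^C$ and $\|B_0\|_\op\le4\vartheta+4\le\rho_0^{-C}$. The distance is therefore at least $\rho_0^{Ch}$.

\emph{Step 6: counting.}
We have $q^h\le qR$ and $pq^{\ell/2}\sqrt g\le1/\rho_0$. If $\ell<h$, maximality of $\ell$ also gives $p\le4\sqrt{qg}$. In both cases $\ell=h$ and $\ell<h$, the order of $B$ is
\[g\sum_jq^jp_j\le4gpq^h\le q^C(R+\sqrt R/\rho_0).\]
The root block has at most $g^2p_0^2\le g\rho_0^{-2}$ entries. By (b), the links leaving level $j$ contribute at most $2qg\rho_0^{-2}$ entries if $j\le\ell$, and at most $q^{C+j}$ if $j>\ell$. Summing proves the bound on $\|B\|_0$.
\end{proof}

\subsection{Drifts that are steep at many ratios}

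For $d\times d$ matrices, set $m_\rho=\max\{\sqrt d,1/\rho\}$. Every $W\in\mathcal K_\rho$ satisfies
\begin{equation}
\|W\|_F\le d/m_\rho. \label{eq:lip}
\end{equation}
Thus $\Phi_\rho$ is $(d/m_\rho)$-Lipschitz, and no slope exceeds $d/m_\rho$.

\begin{proposition}\label{prop:drift}
There is an absolute constant $C_1$ with the following property. Suppose that
\[0<\rho_-\le\rho_+\le q^{-13},\qquad\frac2{\rho_-}\le D\le\frac d{q^{C_1}\log(e\rho_+/\rho_-)},\]
and that $r=0$ or $2\le r\le d/4$. Then there are $A_0=L_0+S_0\in\mathcal A_d$ and a set $\mathcal Q$ of unit matrices with
\[\rank L_0\le r,\qquad\|S_0\|_0\le q^{C_1}(d+\rho_-^{-2}\log d),\qquad|\mathcal Q|\le q^{C_1}\log d .\]
At every ratio $\rho>0$, the drift $A_0$ has slope $\Gamma(\rho)/m_\rho$ along some $Q\in\mathcal Q$ over distance $\exp(-C_1\log^2d/\log q)$, where
\[\Gamma(\rho)=\begin{cases}
\frac18\min\{\sqrt r/\rho_-,\,d\},&\rho<\rho_-,\\[2pt]
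D,&\rho_-\le\rho\le\rho_+,\\[2pt]
\frac23\rho_+d,&\rho>\rho_+ .
\end{cases}\]
\end{proposition}

\begin{proof}
Consider the numbers $\rho_i=2\rho_-(1+q^{-7})^i$, $i\ge0$, that do not exceed $2\rho_+$. There are at most $2q^7\log(e\rho_+/\rho_-)$ of them. Let $B_i$ be given by Proposition~\ref{prop:tree} at $\rho_i$, with $R_i=\min\{D,D^2\rho_i^2\}\ge2$. Each $B_i$ has order at most $q^CD$, so their total order is at most $d/8$ if $C_1$ is large. The hypotheses imply $q\le d$ and $\rho_i\ge1/d$, and each depth is at most $2\log d/\log q$. This gives the stated distance. Since $\sum_i\rho_i^{-2}\le q^7\rho_-^{-2}$, it also gives
\[\sum_i\|B_i\|_0\le q^C(d+\rho_-^{-2}\log d).\]

If $r\ge2$, let $r'$ be the largest power of four with $r'\le r/2$. Put $p'=\lfloor d/(8r')\rfloor$ and $B'=F_{r'}\otimes J_{p'}/(2p')$. If $r=0$, omit this block. Define
\[A_0=I+\mathcal D\Bigl(B'\oplus\bigoplus_iB_i\Bigr),\qquad L_0=\mathcal D(B'\oplus0).\]
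Then $A_0\in\mathcal A_d$, and the rank and sparsity bounds hold. By additivity and Lemma~\ref{lem:embed}, $A_0$ inherits the slopes of each block when $\rho\le1/2$.

If $\rho\in[\rho_-,\rho_+]$, then $2\rho\in[\rho_i,(1+q^{-7})\rho_i]$ for some $i$. We have $\rho_i\ge\rho$, so $\sqrt{R_i}\,m_\rho\ge D$.

If $\rho<\rho_-$ and $r\ge2$, move $B'$ to zero. Testing with $2B'\min\{1,2\rho p'\sqrt{r'}\}\in\mathcal K_{2\rho}$ gives the slope
\[\frac{\Phi_{2\rho}(B')}{\|B'\|_F}\ge\min\{\sqrt{r'},2\rho p'r'\}\ge\tfrac18\min\{\sqrt r,\rho d\}\]
over distance $\|B'\|_F\ge1/2$.

In the remaining cases, move $A_0$ to zero. Testing with $\min\{1,\rho\}I$ and using $\tr A_0=d$ gives the slope $\frac23\min\{1,\rho\}\sqrt d$ over distance $\|A_0\|_F\ge1$. Let $\mathcal Q$ consist of the directions used above.
\end{proof}

\section{A deterministic lower bound}

\begin{definition}
For $K\ge1$ and a finite set $\mathcal Q$ of unit matrices, the \emph{good event} $\mathcal E(K,\mathcal Q)$ is the event on which
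\[K^{-1}I\preceq\widehat C_n\preceq KI,\qquad
\frac dK\le\sqrt T\,\|G_n\|_F\le Kd,\qquad
\max_{Q\in\mathcal Q}|\langle G_n,Q\rangle|\le K\sqrt{\frac dT}.\]
\end{definition}

This event does not involve the penalties. On it, the unpenalized estimator $A_0-G_n\widehat C_n^{-1}$ has squared error of order $d^2/T$.

\begin{theorem}\label{thm:det}
Suppose that, at ratio $\rho$, the drift $A_0$ has slope $\Gamma/m_\rho$ along some $Q\in\mathcal Q$ over distance $\sigma$. Suppose also that $\Gamma\ge4K^2\sqrt d$ and $T\ge d^2/\sigma^2$. On $\mathcal E(K,\mathcal Q)$, for every $\lambda_*>0$ and $\lambda_1=\rho\lambda_*$,
\[\frac\Gamma{8K^2\sqrt T}\le\|\widehat A-A_0\|_F\le\frac{K^2d}{\sqrt T}+K\sqrt d\,\lambda_* .\]
The upper bound holds on this event for every drift.
\end{theorem}

\begin{proof}
Put $H=\widehat A-A_0$. By optimality and \eqref{eq:grad}, there is $W\in\mathcal K_\rho$ with
\begin{equation}
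G_n+H\widehat C_n=-\lambda_*W,\qquad\langle W,\widehat A\rangle=\Phi_\rho(\widehat A). \label{eq:kkt}
\end{equation}
The upper bound follows from $\|W\|_F\le\sqrt d$.

Suppose first that $\lambda_*\le m_\rho/(2K\sqrt T)$. Then \eqref{eq:lip} and \eqref{eq:kkt} give
\[K\|H\|_F\ge\|G_n\|_F-\lambda_*\|W\|_F\ge\frac d{2K\sqrt T}.\]
This suffices, because $\Gamma\le d$.

Now let $\lambda_*>m_\rho/(2K\sqrt T)$, and write $\gamma=\Gamma/m_\rho$. By \eqref{eq:lip} and \eqref{eq:kkt},
\[\langle W,A_0\rangle\ge\Phi_\rho(A_0)-\frac{2d}{m_\rho}\|H\|_F .\]
On the other hand,
\[\langle W,A_0\rangle\le\Phi_\rho(A_0-\sigma Q)+\sigma\langle W,Q\rangle
\le\Phi_\rho(A_0)-\sigma\gamma+\sigma\langle W,Q\rangle .\]
The condition on $\Gamma$ gives $|\langle G_n,Q\rangle|\le\gamma\lambda_*/2$. Hence $\langle W,Q\rangle\le\gamma/2+K\|H\|_F/\lambda_*$ by \eqref{eq:kkt}. Combining these inequalities and multiplying by $m_\rho/\sigma$ yields
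\[\frac\Gamma2\le\Bigl(2K^2\sqrt T+\frac{2d}\sigma\Bigr)\|H\|_F\le4K^2\sqrt T\,\|H\|_F .\qedhere\]
\end{proof}

\section{Probabilistic verification}

\begin{proposition}\label{prop:prob}
There is $K=K(c_0,b_0)$ such that, under Assumption~\ref{ass}, for $A_0\in\mathcal A_d$, $d\ge C$, $T\ge d^3$, and any deterministic $\mathcal Q$,
\[\mathbb P\{\mathcal E(K,\mathcal Q)\}\ge1-C(1+|\mathcal Q|)/d .\]
\end{proposition}

\begin{proof}
The vectors $\xi_1$ and $X_0$ are distributed as $\int e^{-tA_0}dZ_t$, taken over $[0,\Delta]$ and $[0,\infty)$ respectively. Their second and fourth cumulants give, for unit vectors $u$,
\begin{gather*}
c\Delta I\preceq\Cov\xi_1\preceq C\Delta I,\qquad\E\|\xi_1\|^4\le Cd^2\Delta,\\
cI\preceq\Cov X_0\preceq CI,\qquad\E\langle u,X_0\rangle^4\le C,
\end{gather*}
with constants depending only on $c_0$. If $\|X_{k-1}\|\le b$, then $\|(e^{-\Delta A_0}-I)X_{k-1}\|\le\eta/2$. In that case $I_k=0$ implies $\|\xi_k\|>\eta/2$.

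\emph{Covariance.} Let $\chi:\R^d\to[0,1]$ be $(2/b)$-Lipschitz, equal to one on the ball of radius $b/2$, and zero outside the ball of radius $b$. Put $f_1(x)=\chi(x)xx^\top$ and $f_2(x)=\chi(x/2)xx^\top$. Then
\[f_1(x)\preceq xx^\top\mathbf 1_{\{\|x\|\le b\}}\preceq f_2(x).\]
Clearly $\E f_2(X_0)\preceq CI$. For large $b_0$, the Cauchy--Schwarz and Markov inequalities give $\E f_1(X_0)\succeq cI$.

In Frobenius norm, each $f_i$ is bounded by $Cd$ and is $C\sqrt d$-Lipschitz. Two solutions driven by the same noise approach each other at rate $e^{-t/2}$. The Frobenius autocovariance of $f_i(X)$ at time lag $t$ is therefore at most $Cd^2e^{-t/2}$, and the sample mean of $f_i(X_{k-1})$ has mean squared deviation at most $Cd^2/T$.

Let $\overline C_n$ be $\widehat C_n$ without the increment filter. Then $\overline C_n\succeq\widehat C_n$, and $\E\tr(\overline C_n-\widehat C_n)\le b^2c_0d\Delta/T$. It follows that, outside probability $Cd^2/T\le C/d$,
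\begin{equation}
cI\preceq\widehat C_n\preceq\overline C_n\preceq CI. \label{eq:cov}
\end{equation}

\emph{Remainders.} Let $\E_{k-1}$ denote expectation given the past. Put $\beta_k=\E_{k-1}(I_k\xi_k)$ and $\zeta_k=I_k\xi_k-\beta_k$. Both vanish if $\|X_{k-1}\|>b$. With $M_n=T^{-1}\sum_k\zeta_kX_{k-1}^\top$,
\[G_n-M_n=\frac1T\sum_k\beta_kX_{k-1}^\top+\frac{e^{-\Delta A_0}-I+\Delta A_0}\Delta\,\widehat C_n .\]
Since $\xi_k$ is centered, Cauchy--Schwarz gives
\[\|\beta_k\|^2\le C\Delta\,\mathbb P(\|\xi_1\|>\eta/2)\le Cd\Delta^2/T .\]
On \eqref{eq:cov}, the first term of $G_n-M_n$ has Frobenius norm at most $\Delta^{-1}\max_k\|\beta_k\|\,\|\overline C_n\|_\op^{1/2}$. The second has Frobenius norm at most $C\Delta\sqrt d$. Hence
\begin{equation}
\|G_n-M_n\|_F\le C\sqrt{d/T}. \label{eq:rem}
\end{equation}

\emph{Centered score.} We have $\E_{k-1}\zeta_k\zeta_k^\top\preceq C\Delta I$, so $\E\langle M_n,Q\rangle^2\le C/T$ for unit $Q$. Thus $\max_{Q\in\mathcal Q}|\langle M_n,Q\rangle|\le\sqrt{d/T}$ outside probability $C|\mathcal Q|/d$.

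If $\|X_{k-1}\|\le b$, filtering reduces $\E_{k-1}\|\xi_k\|^2$ by at most
\[\{\E\|\xi_1\|^4\,\mathbb P(\|\xi_1\|>\eta/2)\}^{1/2}\le Cd\Delta\sqrt{d/T}.\]
In that case $\E_{k-1}\|\zeta_k\|^2\asymp d\Delta$. With $\Sigma_k=\sum_{j\le k}\zeta_jX_{j-1}^\top$, expand
\begin{align*}
T^2\|M_n\|_F^2={}&\sum_k\|X_{k-1}\|^2\,\E_{k-1}\|\zeta_k\|^2\\
&+\sum_k\|X_{k-1}\|^2\bigl(\|\zeta_k\|^2-\E_{k-1}\|\zeta_k\|^2\bigr)
+2\sum_k\zeta_k^\top\Sigma_{k-1}X_{k-1}.
\end{align*}
On \eqref{eq:cov}, the first sum is of order $d^2T$. The other two are martingales. Their variances are at most $Cnb^4d^2\Delta\le Cd^4T$ and $Cn\Delta b^2\,\E\|\Sigma_n\|_F^2\le Cd^3T^2$. By Chebyshev's inequality, $\|M_n\|_F\asymp d/\sqrt T$ outside probability $C/d$. Together with \eqref{eq:rem}, this proves the proposition.
\end{proof}

\section{Main lower bounds}

In this section $d\ge C$, and $q$ is a power of four with $4\le q\le d^c$. We assume that Assumption~\ref{ass} holds and that
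\begin{equation}
T\ge\exp\bigl(C\log^2d/\log q\bigr). \label{eq:T}
\end{equation}
The drifts below do not depend on $T$, on the noise, or on the filter. Each bound holds simultaneously for all the stated penalties, so it also covers penalties chosen from the data.

\begin{theorem}\label{thm:sparse}
Fix $\Lambda\ge1$, and let $d^{-3/4}\le\rho_0\le d^{-1/4}$. There is $A_0\in\mathcal A_d$ with
\[\|A_0\|_0\le q^C(d+\rho_0^{-2}\log d)\]
such that, with probability at least $1-Cd^{-1/2}$, all $\lambda_*,\lambda_1>0$ with $\lambda_1/\lambda_*\in[\rho_0/\Lambda,\Lambda\rho_0]$ give
\[\|\widehat A-A_0\|_F^2\ge q^{-C}\,\frac{d^2}T .\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:drift} with $r=0$, $\rho_\pm=\Lambda^{\pm1}\rho_0$, and $D=d/\{q^{C_1}\log(e\Lambda^2)\}$. For small $c$ and large $d$, its hypotheses hold, $D\ge4K^2\sqrt d$, and $|\mathcal Q|\le\sqrt d$. Condition \eqref{eq:T} implies the horizon conditions of Theorem~\ref{thm:det} and Proposition~\ref{prop:prob}. Apply these two results with $\Gamma=D$.
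\end{proof}

\begin{corollary}\label{cor}
Consider all penalties with $\lambda_1/\lambda_*$ within a factor $\Lambda$ of $\sqrt{\log d/d}$. Each of the following bounds holds for all of them with probability at least $1-Cd^{-1/2}$.
\begin{enumerate}
\item There is $A_0\in\mathcal A_d$ with $\|A_0\|_0\le Cd$ such that, for every $T\ge\exp(C\log^2d)$,
\[\|\widehat A-A_0\|_F^2\ge c\,d^2/T .\]
If also $\lambda_*\le\Lambda\sqrt{d/T}$, then $\|\widehat A-A_0\|_F^2\le Cd^2/T$ for every $A_0\in\mathcal A_d$.
\item For $\varepsilon\in(0,1)$ and $d$ large in terms of $\varepsilon$, there is $A_0\in\mathcal A_d$ with $\|A_0\|_0\le d^{1+\varepsilon}$ such that, for every $T\ge d^{C/\varepsilon}$,
\[\|\widehat A-A_0\|_F^2\ge d^{2-\varepsilon}/T .\]
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\rho_0=\sqrt{\log d/d}$. For part 1, use $q=4$ and the upper bound of Theorem~\ref{thm:det}. For part 2, let $q$ be the largest power of four below $d^{c'\varepsilon}$, where $c'>0$ is a small constant.
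\end{proof}

For a suitable $\Lambda$, Corollary~\ref{cor} covers the theoretical penalties of \citet{P} at any fixed confidence level, as well as every pair on that paper's validation grid. When $A_0$ is purely sparse, one can avoid the loss by taking $\lambda_*$ very large. A low-rank component removes this option.

\begin{theorem}\label{thm:all}
Let $2\le r\le d/4$ and $s\ge q^Cd\log d$. There is $A_0=L_0+S_0\in\mathcal A_d$ with $\rank L_0\le r$ and $\|S_0\|_0\le s$ such that, with probability at least $1-Cd^{-1/2}$,
\[\inf_{\lambda_*,\lambda_1>0}\|\widehat A-A_0\|_F^2\ge\frac{q^{-C}}T\min\Bigl\{\frac{rs}{\log d},\frac{d^2}{\log^2d}\Bigr\}.\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:drift} with
\[\rho_+=q^{-13},\qquad D=\frac d{q^{C_1}\log(ed)},\qquad
\rho_-^{-2}=\min\Bigl\{\frac s{2q^{C_1}\log d},\frac{D^2}4\Bigr\}.\]
Then $2/D\le\rho_-\le d^{-1/2}\le\rho_+$, so its hypotheses hold, and $\|S_0\|_0\le s$. In each of the three ranges of $\rho$,
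\[\Gamma(\rho)^2\ge q^{-C_2}\min\{rs/\log d,\ d^2/\log^2d\},\]
where $C_2$ depends only on $C_1$. The right side is at least $16K^4d$, provided the constant in the condition on $s$ is large, $c$ is small, and $d$ is large. Theorem~\ref{thm:det} therefore applies at every ratio on the single event $\mathcal E(K,\mathcal Q)$. Proposition~\ref{prop:prob} bounds its probability.
\end{proof}

For example, take $r\asymp d^{1/2}$ and $s\asymp d^{3/2}$. The additive complexity $rd+s\log d$ is of order $d^{3/2}\log d$. With $q=4$, Theorem~\ref{thm:all} shows that every tuning has error at least $cd^2/(T\log^2d)$. With $q$ a small power of $d$, every tuning has error at least $d^{2-\varepsilon}/T$ at polynomial horizons.

\section{Tuning}

The following standard optimality argument shows when the nuclear penalty is harmless for a sparse drift. Upper restrictions on the ratio in terms of sparsity also appear in \citet{HKZ}.

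\begin{proposition}\label{prop:safe}
Let $\|A_0\|_0\le s$ and $K^{-1}I\preceq\widehat C_n\preceq KI$. Suppose that
\[\|M_n\|_\infty\le\lambda_1/2,\qquad\|M_n\|_\op\le\lambda_*/2,\qquad\|G_n-M_n\|_F\le\sqrt s\,\lambda_1 .\]
If $\lambda_*\ge12K^2\sqrt s\,\lambda_1$, then $\widehat A$ equals the Lasso estimator, and $\|\widehat A-A_0\|_F\le5K\sqrt s\,\lambda_1$.
\end{proposition}

\begin{proof}
Let $A_0+H$ minimize $\mathcal L_n+\lambda_1\|\cdot\|_1$. Comparison with $A_0$ gives
\[\frac{\|H\|_F^2}{2K}\le-\langle G_n,H\rangle+\lambda_1\bigl(\|A_0\|_1-\|A_0+H\|_1\bigr)\le\tfrac52\sqrt s\,\lambda_1\|H\|_F .\]
This proves the error bound. It follows that
\[\|G_n+H\widehat C_n\|_\op\le\lambda_*/2+6K^2\sqrt s\,\lambda_1\le\lambda_* .\]
Thus $(0,A_0+H)$ satisfies the optimality conditions of \eqref{eq:est}. The sum $\widehat A$ is unique because $\mathcal L_n$ is strictly convex.
\end{proof}

Theorem~\ref{thm:sparse} shows that this condition is sharp up to $\sqrt{\log d}$. For $Cd\le s\le d^{3/2}$, take $q=4$ and let $\rho_0^2$ be a large constant multiple of $(\log d)/s$. Some $s$-sparse drift then has error at least $cd^2/T$ at $\lambda_*/\lambda_1\asymp\sqrt{s/\log d}$. A ratio $\lambda_*/\lambda_1$ that is safe for all sparse drifts must therefore grow with their total number of entries.

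\section{Discussion}

Conditions that separate low-rank from sparse matrices are usually motivated by identification of the components. For the convex estimator, some such condition is needed even when the target is the sum and the true low-rank component is zero. Our results do not contradict the oracle inequalities of \citet{P}. They show that the non-cancellation assumption in those inequalities cannot be removed.

The OU dynamics enter only through Proposition~\ref{prop:prob}. Suppose instead that one observes $A_0+T^{-1/2}\Xi$, where $\Xi$ has independent standard Gaussian entries. For the squared loss, $\widehat C_n=I$ and $G_n=-T^{-1/2}\Xi$, and the good event has the required probability by Chebyshev's inequality. Theorems~\ref{thm:sparse} and~\ref{thm:all} therefore also hold for penalized robust principal component analysis under Gaussian noise.

These are worst-case results. The drifts have entries on many scales, the constants are large, and we make no claim about typical drifts or small dimensions. The bounds do not cover estimators that constrain $\|L\|_\infty$, as in \citet{ANW}. It remains open whether $O(d)$ entries can force error of order $d^2/T$ at a polynomial horizon, and whether the worst-case error under the best tuning can be much larger than $rs/T$.

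\end{document}
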